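# Error-Free Capacity of the Hopfield Model under Paramagnetic Unlearning with Finitely Many Dreams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nokura's unlearning rule subtracts paramagnetic spin correlations from the Hebbian couplings of a Hopfield network. We estimate the true Gibbs correlations from $M$ independent samples ("dreams") and determine when all $P$ random patterns of $N$ bits are exact fixed points. We assume a spectral high-temperature condition, polylogarithmic bounds on the parameters, and $P\le N/2$. After one round with $M\gg N\log N$, the sharp capacity is $N/(2\sqrt{\log N})$, against $N/(4\log N)$ for Hebb's rule. For $N/\sqrt{\log N}\ll M\ll N\log N$ it is $c_0N^{2/3}M^{1/3}(\log N)^{-5/6}$ with $c_0\simeq0.18$, and it is attained only as the dream temperature approaches the critical point. For $M\ll N/\sqrt{\log N}$ there is no gain to leading order. With exact correlations and $k\le\log_2\log\log N+O(1)$ rounds, the capacity is $N/(\log N)^{2^{-k}}$ up to absolute constants.

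## I. Introduction

The Hopfield model stores $P$ binary patterns of length $N$ in Hebbian couplings [1]. When a small fraction of wrong bits is tolerated, the load $\alpha=P/N$ can reach about $0.14$ [2]. When every pattern must be an exact fixed point, the capacity is only $N/(4\log N)$ [3].

Unlearning improves the couplings by an anti-Hebbian update on states that the network generates itself [4]. The number of such dreams needed in the original zero-temperature procedure has been studied numerically [5]. Better understood are rules given by an explicit formula in the patterns. These include the pseudo-inverse rule, which has linear error-free capacity [6], and its regularized "dreaming" versions [7–9]. For Storkey's rule, a capacity of order $N/\sqrt{\log N}$ was predicted in Ref. [10].

We consider the $J'$ model of Nokura [11], in which $\epsilon\langle S_iS_j\rangle_\gamma$ is subtracted from each coupling. Here $\gamma$ is an inverse temperature in the paramagnetic phase. Nokura estimated the signal and the noise by a high-temperature expansion. Takeuchi, Takahashi and Kabashima [12] replaced the correlation matrix by $(I-\gamma J)^{-1}$ and solved the resulting model under the replica-symmetric ansatz. Both works point to small $\gamma$ with $\epsilon\simeq1/\gamma-2-\alpha$.

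A network, however, has access to its correlations only through its dreams, and a large $\epsilon$ amplifies the sampling error. How many dreams does the rule need, and at what temperature should they be drawn? We know of no earlier answer, and of no rigorous capacity theorem for this rule even with exact correlations.

We answer the question for error-free storage, within the high-temperature window of Sec. II B. At any fixed $\gamma<1$, a budget of $o(N\log N)$ dreams gives no gain over Hebb's rule to leading order. If $\gamma$ is instead tuned toward the critical value $1$, any $M\gg N/\sqrt{\log N}$ multiplies the capacity by an unbounded factor. We find the sharp capacity throughout this range, and we show that the stored patterns have basins of linear radius. We also show that repeating the rule with exact correlations halves the exponent of $\log N$ in each round.

Section II defines the model and the assumptions. Section III proves a formula for the smallest stability. Section IV derives the capacities, and Sec. V lists what remains open. The longer estimates are in the appendices.

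## II. Model Setup

### A. $J'$ model with finitely many dreams

Let $\xi^1,\dots,\xi^P$ be independent and uniform on $\{\pm1\}^N$. Put $X=N^{-1/2}(\xi_i^\mu)\in\mathbb R^{N\times P}$, so that the Hebbian matrix with zero diagonal is $J=XX^{\mathsf T}-\alpha I$. For symmetric $A$, let $\langle\cdot\rangle_A$ be the average over $S\in\{\pm1\}^N$ with weight $\exp(S^{\mathsf T}AS/2)$, and let $C(A)=\langle SS^{\mathsf T}\rangle_A$.

A deterministic schedule $(\gamma_t,\epsilon_t)_{t=1}^k$ defines $k$ rounds of unlearning:

$$J_0=J,\qquad J_t=J_{t-1}-\epsilon_t\,[C(\gamma_tJ_{t-1})-I].\tag{1}$$

In the last round, $C$ is replaced by $\hat C=M^{-1}\sum_{m=1}^MS^m(S^m)^{\mathsf T}$, where the dreams $S^m$ are independent samples from $\langle\cdot\rangle_{\gamma_kJ_{k-1}}$. We call the result $J'$. We write $D=M/N$, with $D=\infty$ meaning exact correlations. Nokura's model is the case $k=1$, $D=\infty$.

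The stability of the bit $a=(i,\mu)$ is

$$\Delta_a=\xi_i^\mu(J'\xi^\mu)_i .$$

Storage *succeeds* if every $\Delta_a$ is positive, so that all patterns are fixed points of $S\mapsto\operatorname{sgn}(J'S)$. It *fails* if some $\Delta_a$ is negative.

**Table I.** Parameters.

| Symbol | Meaning |
|---|---|
| $\alpha=P/N$ | Pattern load |
| $D=M/N$ | Dreams per neuron in the last round |
| $k$ | Number of rounds |
| $\gamma_t,\ \epsilon_t$ | Inverse temperature and unlearning strength in round $t$ |
| $\ell,\ \delta$ | $\ell=\log N$, $\delta=\ell^{-3/4}$ |

### B. Spectral recursion and high-temperature condition

Define the probability measures

$$\nu(d\lambda)=\frac{\sqrt{[4\alpha-(\lambda-1)^2]_+}}{2\pi\alpha}\,d\lambda,\qquad \rho=(1-\alpha)\delta_{-\alpha}+\frac{\alpha}{\lambda+\alpha}\,\nu .$$

Here $\delta_{-\alpha}$ is a point mass, and $\rho$ is the Marchenko–Pastur law of $J$. Let $\Sigma$ be the support of $\rho$. Starting from $f_0(\lambda)=\lambda$, set

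$$f_t=f_{t-1}-\epsilon_t\Big[\frac1{z_t-\gamma_tf_{t-1}}-1\Big],\qquad \int\frac{d\rho}{z_t-\gamma_tf_{t-1}}=1,\tag{2}$$

where $z_t>\max_\Sigma\gamma_tf_{t-1}$.

All parameters may depend on $N$, and "w.h.p." means with probability tending to one as $N\to\infty$. Fix any constant $K\ge2$. Throughout, we assume

- **(A1)** $\ell^{-K}\le\alpha\le1/2$, $\;D\ge\ell^{-K}$, and $2\le2^k\le K\log\ell$.

A schedule is *admissible* if it satisfies the next two conditions.

- **(A2)** $\ell^{-K}\le\gamma_t\le\ell^K$ and $|\epsilon_t|\le\ell^K$.
- **(A3)** There are deterministic intervals $\mathcal I_t\supset\gamma_tf_{t-1}(\Sigma)$ of length $1-\delta$ such that, w.h.p., the spectrum of $\gamma_tJ_{t-1}$ lies in $\mathcal I_t$ for all $t$.

Under (A3), $z_t$ exists and is unique. Indeed, the integral in (2) decreases in $z_t$, is at least $1$ at $1+\min_\Sigma\gamma_tf_{t-1}$, and is at most $1$ at $1+\max_\Sigma\gamma_tf_{t-1}$. It follows that

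$$\int f_t\,d\rho=0,\qquad 0\in\mathcal I_t,\qquad z_t-\mathcal I_t\subset[\delta,2-\delta].\tag{3}$$

We rely on two published results.

- **(P)** [13, Theorem 1]. Suppose the spectrum of $A$ lies in an interval of length $w<1$. Then the Gibbs measure, in any external field, satisfies $(1-w)\operatorname{Var}F\le\sum_i\langle\operatorname{Var}(F\mid S_j,\,j\ne i)\rangle$ for every $F$.
- **(R)** [14, Theorem 2.10]. For binary or standard Gaussian patterns, with probability $1-O(N^{-10})$, each eigenvalue of $XX^{\mathsf T}-\alpha I$ is within $N^{-1/2}$ of the corresponding quantile of $\rho$.

For $k=1$, (R) shows that (A3) holds if $\gamma(1+\sqrt\alpha)^2\le1-2\delta$. Conversely, (A3) forces $\gamma(1+\sqrt\alpha)^2<1$. At small load, the window therefore extends up to the critical point $\gamma=1$.

Below, $c$ denotes a positive constant and $L$ a deterministic bound of size $N^{o(1)}$. Both may change from line to line. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\operatorname{tr}=N^{-1}\operatorname{Tr}$.

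## III. Signal-to-noise analysis

In this section we show that the least stable bit behaves as if the $NP$ stabilities were independent Gaussian variables. Their mean $h_s$ and standard deviation $h_n$ are given by

$$h_s=\int f_k\,d\nu,\qquad h_n^2=\int(f_k-h_s)^2d\nu+\frac{\epsilon_k^2}{D}\int\frac{d\nu}{z_k-\gamma_kf_{k-1}}.\tag{4}$$

**Theorem 1.** *Under (A1), for every admissible schedule,*

$$\frac{h_s-\min_a\Delta_a}{h_n\sqrt{\log N}}\to2\qquad\text{in probability.}$$

The noise in (4) cannot be too small, as Appendix A shows.

**Lemma 1.** *We have $h_n\ge N^{-o(1)}$ and $h_s^2/h_n^2\le(2^{10}/\alpha)^{2^k}$.*

### A. Handling the correlation matrix

We first extend the rule smoothly to all real $X$. Let $\tilde X$ be obtained by applying a fixed function $\chi_0$ to the singular values of $X$. We take $\chi_0$ smooth, odd, compactly supported, and equal to the identity on $[-2,2]$.

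For $t\ge1$, let $\chi_t$ be smooth, supported in $[-2,2]$, and equal to the identity on $\mathcal I_t$. We choose it with range in the $\delta/4$-neighborhood of $\mathcal I_t$ and with $j$th derivative $O(\delta^{-j})$. Put

$$\tilde J_0=\tilde X\tilde X^{\mathsf T}-\alpha I,\qquad A_t=\chi_t(\gamma_t\tilde J_{t-1}),\qquad \tilde J_t=\tilde J_{t-1}-\epsilon_t[C(A_t)-I].\tag{5}$$

In this regularized model, dreams are drawn from $\langle\cdot\rangle_{A_k}$, and the fields are computed on $\sqrt N\tilde X$. By (R) and (A3), it coincides w.h.p. with the original model. We work with it for the rest of this section.

Call a map *tame* if its derivatives of orders $1$ to $5$ are bounded by $L$, as multilinear maps for the Frobenius norm. Appendix B proves the following.

**Lemma 2.** *As functions of $X$, the matrices $\tilde X$, $\tilde J_t$, $A_t$ and $C(A_t)$ are tame and have operator norm at most $L$. The same holds for products of boundedly many of them and their transposes. Each round of (5) is $\ell^c$-Lipschitz in $\tilde J_{t-1}$.*

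The next lemma, proved in Appendix C, identifies $C(A)$ with a resolvent. The formula is the linear response of adaptive TAP theory [15]. For the Sherrington–Kirkpatrick model it is proved in operator norm in Ref. [16]. We need only a mean-square version.

**Lemma 3.** *Let $\mathcal I\ni0$ be an interval of length at most $1-\delta/2$, and let $z-\mathcal I\subset[\delta/2,2]$. Let $A=O\Lambda O^{\mathsf T}$, where $O$ is Haar orthogonal and $\Lambda$ is deterministic and diagonal with entries in $\mathcal I$. Then $G=(z-A)^{-1}$ satisfies*

$$\mathbb E\operatorname{tr}\,(C(A)-G)^2\le L\,[N^{-1/4}+(1-\operatorname{tr}G)^2].$$

### B. Signal and noise

**Lemma 4.** *Let $(Y,y)$ be one of $(\tilde J_k,f_k)$, $(\tilde J_k^2,f_k^2)$ and $(C(A_k),(z_k-\gamma_kf_{k-1})^{-1})$. Then*

$$P^{-1}\,\mathbb E\operatorname{Tr}(\tilde X^{\mathsf T}Y\tilde X)=\int y\,d\nu+O(LN^{-1/8}).$$

*Proof.* By Lemma 2, every fourth partial derivative of $P^{-1}\operatorname{Tr}(\tilde X^{\mathsf T}Y\tilde X)$ is at most $L\sqrt N/P\le LN^{-1/2}$. Replace the entries of $X$, one at a time, by centered Gaussians of variance $1/N$. The first three moments agree, so the mean changes in total by at most $NP\cdot N^{-2}\cdot LN^{-1/2}$. We may thus assume that $X$ is Gaussian, and then $\tilde J_0$ is orthogonally invariant.

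Define $\tilde f_t$ by the recursion (2), with the same $z_t$ and with $\chi_t(\gamma_t\tilde f_{t-1})$ in the denominator. It equals $f_t$ on $\Sigma$ and is $L$-Lipschitz. Let $\bar A_t=\chi_t(\gamma_t\tilde f_{t-1}(\tilde J_0))$. By (R) and (2), $\operatorname{tr}(z_t-\bar A_t)^{-1}=1+O(LN^{-1/2})$ outside an event of probability $O(N^{-10})$, and this trace is always at most $L$. Lemma 3, applied conditionally on the spectrum, gives

$$\mathbb E\|C(\bar A_t)-(z_t-\bar A_t)^{-1}\|_F^2\le LN^{3/4}.$$

Each round multiplies the previous error by at most $\ell^c$, and $\ell^{ck}\le L$. Hence $\mathbb E\|\tilde J_t-\tilde f_t(\tilde J_0)\|_F^2\le LN^{3/4}$ for all $t\le k$. We may therefore replace $Y$ by the corresponding function of $\tilde J_0$, at a cost $LN^{-1/8}$. The claim follows from (R), $\tilde X\tilde X^{\mathsf T}=\tilde J_0+\alpha I$ and $(\lambda+\alpha)\rho=\alpha\nu$. ∎

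### C. The least stable bit

Smoothness and sign symmetry force the stabilities to be Gaussian far into the tails. This is the content of Appendix D.

**Lemma 5.** *For $a\ne b$ and $|\beta_1|,|\beta_2|\le L$, uniformly,*

$$\mathbb E\,e^{\beta_1(\Delta_a-h_s)+\beta_2(\Delta_b-h_s)}=(1+o(1))\,e^{h_n^2(\beta_1^2+\beta_2^2)/2}.$$

*Proof of Theorem 1.* Put $g_a=(h_s-\Delta_a)/h_n$. By Lemmas 1 and 5, each pair $(g_a,g_b)$ has the exponential moments of two independent standard Gaussians, up to a factor $1+o(1)$, for parameters of size at most $\ell$. Chernoff's bound gives $\max_ag_a\le(1+\theta)\sqrt{2\log NP}$ w.h.p. for each fixed $\theta>0$.

For the lower bound, fix $\theta\in(0,1/2)$, put $\beta=(1-2\theta)\sqrt{2\log NP}$, and let

$$\mathcal Z=\sum_ae^{\beta g_a-\beta^2/2}\,\mathbf 1\{|g_a-\beta|\le\theta\beta\}.$$

The complement of the indicator is at most $\sum_\pm e^{\pm\theta\beta(g_a-\beta)-\theta^2\beta^2}$. It therefore contributes $O(e^{-\theta^2\beta^2/2})$ per term, and $\mathbb E\mathcal Z=(1+o(1))NP$. Dropping the indicators in the off-diagonal terms gives

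$$\mathbb E\mathcal Z^2\le(1+o(1))\big[(NP)^2+NP\,e^{(1/2+\theta)\beta^2}\big]=(1+o(1))(NP)^2,$$

since $(1+2\theta)(1-2\theta)^2<1$. Thus $\mathcal Z>0$ w.h.p., which implies $\max_ag_a\ge(1-\theta)\beta$. Finally, $\log NP=(2+o(1))\ell$. ∎

## IV. Performance analysis

By Theorem 1, storage succeeds w.h.p. when $h_s>0$ and $h_s^2/h_n^2\ge(4+c)\ell$. It fails w.h.p. when $h_s^2/h_n^2\le(4-c)\ell$. We now optimize this ratio.

### A. Signal-to-noise ratio after one round

Let $k=1$ and drop the subscripts. Put $\eta=1-\gamma$ and $r=\gamma\sqrt\alpha/\eta$, so that $r<1$ by (A3). Write $\lambda=1+\sqrt\alpha\,y$. For $z=1+\alpha\gamma^2/\eta$,

$$\frac1{z-\gamma\lambda}=\frac1{\eta(1-ry+r^2)}=\frac1\eta\sum_{n\ge0}r^nU_n(y/2),$$

where the Chebyshev polynomials $U_n(y/2)$ are orthonormal under $\nu$. Hence $\int(z-\gamma\lambda)^{-1}d\nu=1/\eta$. Using $(\lambda+\alpha)\rho=\alpha\nu$, we obtain

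$$(z+\alpha\gamma)\int\frac{d\rho}{z-\gamma\lambda}=1+\frac{\alpha\gamma}\eta=z+\alpha\gamma .$$

So this $z$ solves (2), and (4) becomes

$$h_s=1-\frac{\epsilon\gamma}{\eta},\qquad h_n^2=\alpha\Big(1-\frac{\epsilon\gamma}{\eta^2}\Big)^2+\frac{\epsilon^2}{\eta^2}\frac{r^4}{1-r^2}+\frac{\epsilon^2}{\eta D}.\tag{6}$$

At $D=\infty$ these are Nokura's estimates, as quoted in Ref. [12]. They are thus asymptotically exact for the true Gibbs correlations. Up to a constant, $f_1$ is the spectral map of Ref. [12] with $(\epsilon,\gamma)$ replaced by $(\epsilon/z,\gamma/z)$.

With $x=\epsilon\gamma/\eta^2$, Eq. (6) reads

$$h_s=(1-x)+\gamma x,\qquad h_n^2=\alpha(1-x)^2+(\gamma x)^2\mathcal B,\qquad \mathcal B=\frac{\alpha^2}{\eta^2-\alpha\gamma^2}+\frac{\eta^3}{\gamma^4D}.$$

The Cauchy–Schwarz inequality gives, for every $\epsilon$,

$$\frac{h_s^2}{h_n^2}\le\frac1\alpha+\frac1{\mathcal B}.\tag{7}$$

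The choice $\epsilon=\eta^2/\gamma$ gives $h_s=\gamma$ and $h_s^2/h_n^2=1/\mathcal B$.

The two terms of $\mathcal B$ compete. The first is the cross-talk left after cancellation, and it favors hot dreams. The second is the sampling error. It favors nearly critical dreams, whose large susceptibility allows a small $\epsilon$.

### B. Capacity as a function of the number of dreams

Let $\gamma_*\in[0,1)$ and $\alpha_c$ be defined by

$$\frac{2(1-\gamma_*)^3(4+\gamma_*)}{\gamma_*^5}=\frac{M}{N\log N},\qquad \alpha_c=\frac{1-\gamma_*}{2\sqrt{\log N}}\sqrt{\frac{4-\gamma_*}{4+\gamma_*}},\tag{8}$$

with $\gamma_*=0$ for $M=\infty$.

**Theorem 2.** *Let $k=1$, assume (A1), and fix $\theta\in(0,1)$.*

*(i) Suppose $M\gg N/\sqrt{\log N}$ and $\alpha\le(1-\theta)\alpha_c$. Then the choice $\gamma=\max(\gamma_*,\theta/2)$, $\epsilon=(1-\gamma)^2/\gamma$ is admissible and succeeds w.h.p. Moreover, there is $r_0=r_0(\theta)>0$ such that, w.h.p., the synchronous dynamics takes every state within Hamming distance $r_0N$ of a pattern to that pattern in $O(\log N)$ steps.*

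*(ii) Suppose $M\gg N/\sqrt{\log N}$ and $\alpha\ge(1+\theta)\alpha_c$. Then every admissible choice fails w.h.p.*

*(iii) Suppose $M\ll N/\sqrt{\log N}$ and $\alpha\ge(1+\theta)/(4\log N)$. Then every admissible choice fails w.h.p.*

*Proof.* Let $b(\gamma)=\ell\eta^3/(\gamma^4D)$. The derivative of $\eta^2[\frac14-b(\gamma)]$ in $\gamma$ is $\eta[\ell\eta^3(4+\gamma)/(D\gamma^5)-\frac12]$, so the maximum is at $\gamma_*$. Write $\eta_*=1-\gamma_*$ and $b_*=b(\gamma_*)$, with $b_*=0$ if $D=\infty$. Then

$$b_*=\frac{\gamma_*}{2(4+\gamma_*)}\le\frac1{10},\qquad \ell\alpha_c^2=\eta_*^2\Big(\frac14-b_*\Big)=\sup_{0<\gamma<1}\eta^2\Big(\frac14-b(\gamma)\Big).\tag{9}$$

Equation (8) also gives $\eta_*\ge c\min\{1,(D/\ell)^{1/3}\}$. In cases (i) and (ii), it follows that $\eta_*\sqrt\ell\to\infty$ and $1/\alpha_c=o(\ell)$.

(i) We have $\eta\ge(1-\theta/2)\eta_*$ and $b(\gamma)\le b_*$. Also $\alpha\le\eta_*/\sqrt\ell=o(\eta^2)$. Hence $\gamma(1+\sqrt\alpha)^2\le1-\eta/2\le1-2\delta$, and the choice is admissible. By (9),

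$$\ell\mathcal B\le\Big(1-\frac\theta2\Big)\Big(\frac14-b_*\Big)+b_*+o(1)\le\frac14-\frac\theta{20}.$$

Theorem 1 now gives $\min_a\Delta_a\ge\theta^2/40$ w.h.p. The basins are treated in Appendix E.

(ii) For any $\gamma$, Eq. (9) gives

$$\ell\mathcal B\ge\frac{\ell\alpha^2}{\eta^2}+b(\gamma)\ge\frac14+\frac{2\theta\,\ell\alpha_c^2}{\eta^2}.$$

If $b(\gamma)\le1$, then $\eta\le\min\{1,(D/\ell)^{1/3}\}=O(\sqrt\ell\,\alpha_c)$, so $\ell\mathcal B\ge\frac14+c\theta$. If $b(\gamma)>1$, then $\ell\mathcal B>1$. Since $1/\alpha=o(\ell)$, Eq. (7) implies failure.

(iii) We have $\mathcal B\ge(\alpha^2/\eta^2)^{3/5}(\eta^3/D)^{2/5}=\alpha^{6/5}D^{-2/5}$. By (7), $h_s^2/h_n^2\le\alpha^{-1}[1+(D^2/\alpha)^{1/5}]$. Since $D^2/\alpha\le4D^2\ell\to0$, storage fails. ∎

Hebb's rule ($\epsilon=0$) attains the bound in (iii). Table II lists the limiting forms of the result.

**Table II.** Capacity after one admissible round, to leading order. Here $c_0=10^{-1/3}\sqrt{3/20}\simeq0.18$.

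| Number of dreams | Capacity | Optimal temperature |
|---|---|---|
| $M\ll N/\sqrt\ell$ | $N/(4\ell)$ | No gain |
| $N/\sqrt\ell\ll M\ll N\ell$ | $c_0N^{2/3}M^{1/3}\ell^{-5/6}$ | $1-\gamma_*\sim(M/(10N\ell))^{1/3}$ |
| $M\gg N\ell$ | $N/(2\sqrt\ell)$ | $\gamma_*\to0$ |

Near-critical dreams are necessary in the middle regime. If $\gamma$ stays away from $1$ and $D=o(\ell)$, then $1/\mathcal B=o(\ell)$. By (7), the capacity is then at most $(1+o(1))N/(4\ell)$.

### C. Repeated unlearning

**Theorem 3.** *Assume (A1) and $D=\infty$. If $\alpha\le\frac18(\log N)^{-2^{-k}}$, some admissible $k$-round schedule succeeds w.h.p. If $\alpha\ge2^{10}(\log N)^{-2^{-k}}$, every admissible $k$-round schedule fails w.h.p.*

In particular, for a fixed load $\alpha<1/8$, the least number of admissible rounds that succeeds is $\log_2\log\log N+O(1)$.

*Proof.* In the second case, Lemma 1 gives $h_s^2/h_n^2\le\ell$, so storage fails.

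In the first case, take

$$\gamma_t=10^{-t}/\ell,\qquad \epsilon_t=[z_t-\gamma_tf_{t-1}(1)]^2/\gamma_t .$$

For $u_t=f_t(1)-f_t$, the recursion (2) becomes

$$u_t=\frac{\gamma_tu_{t-1}^2}{z_t-\gamma_tf_{t-1}},\qquad u_0=1-\lambda .$$

This squaring of the error is the mechanism of the Newton–Schulz iteration. By induction, $|u_t|\le3/2$ and $z_t-\gamma_tf_{t-1}=1+O(1/\ell)$ on $\Sigma$. In particular $\gamma_t\epsilon_t\le2$, and (A2) holds.

If $\|\gamma_tJ_{t-1}\|\le1/4$, then (P) gives $0\preceq C(\gamma_tJ_{t-1})\preceq2I$. Hence $\|\gamma_{t+1}J_t\|\le(\frac14+2)/10\le1/4$. This induction starts w.h.p. by (R), so (A3) holds.

Let $\omega_t=\max_{\operatorname{supp}\nu}|u_t|/u_t(-\alpha)$. Then $\omega_0\le2\sqrt\alpha$ and $\omega_t\le(1+O(1/\ell))\omega_{t-1}^2$. Therefore

$$\omega_k\le(1+o(1))(4\alpha)^{2^{k-1}}\le\big(\tfrac12+o(1)\big)\ell^{-1/2}.$$

Since $u_k\ge0$ on $\Sigma$, we have $h_n\le\omega_ku_k(-\alpha)/2$. By (3),

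$$h_s=\int u_k\,d\rho-\int u_k\,d\nu\ge(1-\alpha-\omega_k)\,u_k(-\alpha).$$

Thus $h_s/h_n\ge3\sqrt\ell$ for large $N$, and storage succeeds. ∎

## V. Conclusion

Under a spectral high-temperature condition, we have determined the error-free capacity of Nokura's rule with the true Gibbs correlations. For one round, Eq. (8) gives the sharp capacity and the optimal temperature when $M\gg N/\sqrt{\log N}$. Hot dreams are optimal when dreams are plentiful, and nearly critical dreams are optimal when they are scarce. With exact correlations, each further round halves the exponent of $\log N$.

Several questions are left open. Our upper bounds do not cover temperatures outside (A3), including part of the paramagnetic phase and all of the low-temperature phase. Sampling error is included only in the last round, and the dreams are assumed independent. The constants in Theorem 3 are not sharp. The effect of a finite $M$ on the retrieval phase of Ref. [12], where errors are tolerated, also remains to be studied.

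## Appendix A: Bounds on the signal and the noise

We prove Lemma 1. Let $d=2^k$, $q_0=1$ and $q_t=q_{t-1}^2(z_t-\gamma_tf_{t-1})$. By induction from (2), $q_t$ and $q_tf_t$ are polynomials of degrees $2^t-1$ and $2^t$. They have the same leading coefficient $c_t$, with $c_0=1$ and $c_t=-\gamma_tc_{t-1}^2$. Hence $p=q_k(f_k-h_s)$ has degree $d$ and leading coefficient of modulus at least $\ell^{-Kd}$.

By (3), $0<q_k\le2^{d-1}$ on $\Sigma$. The atom of $\rho$ in (2) gives $z_t-\gamma_tf_{t-1}(-\alpha)\ge1-\alpha\ge1/2$, so $q_k(-\alpha)\ge2^{1-d}$.

The set $E=\{\lambda\in\operatorname{supp}\nu:|f_k-h_s|\le2h_n\}$ has $\nu(E)\ge3/4$. The density of $\nu$ is at most $1/(\pi\sqrt\alpha)$, so $|E|\ge2\sqrt\alpha$. For an interval $\mathcal J\supset E$, the Remez inequality states that $\sup_{\mathcal J}|p|\le(4|\mathcal J|/|E|)^d\sup_E|p|$. With $\mathcal J=[-1,3]$ it gives

$$\sup_{[-1,3]}|p|\le(16/\sqrt\alpha)^d\,h_n .$$

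A monic polynomial has supremum at least $1$ in modulus on an interval of length $4$. Thus $h_n\ge(\sqrt\alpha\,\ell^{-K}/16)^d=N^{-o(1)}$.

Evaluating at $-\alpha$ gives $|f_k(-\alpha)-h_s|\le\frac12(32/\sqrt\alpha)^dh_n$. Finally, $h_s=\int(h_s-f_k)\,d\rho$, and $\alpha/(\lambda+\alpha)\le6$ on $\operatorname{supp}\nu$. Hence

$$|h_s|\le\big[\tfrac12(32/\sqrt\alpha)^d+6\big]h_n\le(32/\sqrt\alpha)^dh_n.\qquad∎$$

## Appendix B: Smoothness of the rule

We prove Lemma 2. For a function of signs, let $\mathsf d_iF$ be half the difference between its values at $S_i=1$ and $S_i=-1$. Suppose that $A$ has spectral width $w<1$. Applying (P) to linear functions, in every external field, bounds the Hessian of $v\mapsto\log\langle e^{v\cdot S}\rangle_A$. Therefore

$$\|C(A)\|\le\frac1{1-w},\qquad\langle e^{v\cdot S}\rangle_A\le\exp\frac{|v|^2}{2(1-w)}.\tag{B1}$$

Applying (P) to $F^q$, for $q=2,4,8,\dots$, gives

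$$\langle F^{2q}\rangle\le\langle F^q\rangle^2+\frac{4q^2}{1-w}\langle F^{2q-2}|\mathsf dF|^2\rangle .$$

Hölder's inequality and induction yield $\|F-\langle F\rangle\|_p\le c_p(1-w)^{-1/2}\|\,|\mathsf dF|\,\|_p$ for each fixed $p$. For $F=S^{\mathsf T}BS$, each $\mathsf d_iF$ is linear in $S$. Hence (B1) and Minkowski's inequality give

$$\|S^{\mathsf T}BS-\langle S^{\mathsf T}BS\rangle\|_p\le c_p\|B\|_F/(1-w).\tag{B2}$$

The derivative of $\operatorname{Tr}(B_0C(A))$ in the directions $B_1,\dots,B_m$ is $2^{-m}$ times the joint cumulant of $S^{\mathsf T}B_0S,\dots,S^{\mathsf T}B_mS$. By (B2), the $m$th derivative of $C$ is thus $O(\delta^{-m-1})$ wherever $w\le1-\delta/2$.

By Duhamel's formula, the $m$th derivative of $A\mapsto e^{isA}$ has norm at most $|s|^m$. Fourier inversion then bounds the derivatives of $A\mapsto\chi_t(A)$ by $\ell^c$. The same argument applies to $\tilde X$, which is a block of $\chi_0\begin{pmatrix}0&X\\X^{\mathsf T}&0\end{pmatrix}$.

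Each round therefore has derivatives of orders $1$ to $5$ bounded by $\ell^c$. If two maps have $m$th derivatives at most $L_1^m$ and $L_2^m$ for $m\le5$, with $L_1,L_2\ge1$, then their composition has $m$th derivative at most $(52L_1L_2)^m$. The $k$ rounds thus give a bound $\ell^{ck}\le L$. The operator norms are bounded by (B1), and products are handled by $\|AB\|_F\le\|A\|\,\|B\|_F$. ∎

## Appendix C: Cavity calculation of the correlation matrix

We prove Lemma 3. The main input is that spins regress almost linearly on a random projection, an idea due to Hall and Li [17].

Let $n=\lceil\sqrt N\rceil$. Let $A_0$ be the block of $A$ on the indices greater than $n$, and write $\langle\cdot\rangle_0=\langle\cdot\rangle_{A_0}$. Let $B$ be the lower-left $(N-n)\times n$ block, so that $\|B\|\le1$. For two independent replicas $S^1,S^2$, define

$$q_{jl}=n^{-1}(B^{\mathsf T}S^j)\cdot(B^{\mathsf T}S^l),\qquad\tau=\mathbb E\langle q_{11}\rangle_0\le2/\delta .$$

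**Overlap bounds.** An $L$-Lipschitz function of $O\in SO(N)$ fluctuates by at most $LN^{-1/2}$ in each fixed $L^p$ norm [18, Theorem 5.17]. We may take $O\in SO(N)$ without changing the law of $A$. This bound applies to $A_{nn}$, and by Appendix B to $\langle q_{11}\rangle_0=n^{-1}\operatorname{Tr}(B^{\mathsf T}C(A_0)B)$.

Combine it with (B2) for one and two replicas, using $\|BB^{\mathsf T}\|_F\le\sqrt n$. In each fixed $L^p$ norm under $\mathbb E\langle\cdot\rangle_0$, we obtain

$$\|q_{11}-\tau\|_p+\|q_{12}\|_p\le Ln^{-1/2},\qquad\|S^1\cdot S^2\|_p\le L\sqrt N.\tag{C1}$$

Let $g\sim\mathcal N(0,I_n/n)$ be independent of $A$. By (B1), for each fixed $c$,

$$\langle e^{cq_{11}}\rangle_0=\mathbb E_g\langle e^{\sqrt{2c}\,Bg\cdot S}\rangle_0\le\mathbb E_g\,e^{2c|g|^2/\delta}\le L.\tag{C2}$$

**Regression on the cavity field.** For $h=y\cdot S$, define

$$w_1(h)=h\cosh h-(1+\tau)\sinh h,\qquad w_0(h)=h\sinh h-\tau\cosh h,$$

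and put $F_1(y)=\langle S\,w_1(h)\rangle_0$ and $F_0(y)=\langle w_0(h)\rangle_0$.

For $y=Bg$, the fields $h^1,h^2$ of two replicas are Gaussian in $g$, with covariances $q_{jl}$. Hence

$$\mathbb E_g\,w_1(h^1)w_1(h^2)=(\partial_s-1-\tau)(\partial_t-1-\tau)\Big[e^{(s^2q_{11}+t^2q_{22})/2}\sinh(stq_{12})\Big]_{s=t=1}.$$

The linear term of $\sinh$ contributes $q_{12}(q_{11}-\tau)(q_{22}-\tau)e^{(q_{11}+q_{22})/2}$. The whole expression is therefore at most $|q_{12}|\,\Omega$ in modulus, where

$$\Omega=L\,e^{c(q_{11}+q_{22})}\big(|q_{11}-\tau|\,|q_{22}-\tau|+q_{12}^2\big).$$

The same computation with $\cosh$ and the operators $\partial_s-\tau$, $\partial_t-\tau$ gives $|\mathbb E_g\,w_0(h^1)w_0(h^2)|\le\Omega$. By Hölder's inequality, (C1) and (C2),

$$\mathbb E|F_1(Bg)|^2\le\mathbb E\big\langle|S^1\cdot S^2|\,|q_{12}|\,\Omega\big\rangle_0\le L\sqrt N\,n^{-3/2},\qquad\mathbb EF_0(Bg)^2\le L/n .$$

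By (B1), the derivatives of $F_0$ and $F_1$ at $y$ have norm at most $Le^{c|y|^2/\delta}$. Replacing $g$ by $g/|g|$ thus costs $L/n$ in mean square. By orthogonal invariance, $(A_0,Bg/|g|)$ has the law of $(A_0,Be_n)$. We conclude that

$$\mathbb E\big[|F_1(Be_n)|^2+F_0(Be_n)^2\big]\le LN^{-1/4}.\tag{C3}$$

**The resolvent equation.** Let $A'$ be the block of $A$ on the indices $n,\dots,N$. Put $z_*=1+\tau+\operatorname{tr}\Lambda$ and $\mathcal R'=(z_*-A')C(A')-I$. Summing over $S_n$ shows that row $n$ of $\mathcal R'$ is

$$-\frac{\big(F_0(Be_n),\,F_1(Be_n)\big)}{\langle\cosh(Be_n\cdot S)\rangle_0}+(\operatorname{tr}\Lambda-A_{nn})\,C(A')_{n\,\cdot}\,.$$

The denominator is at least $1$, and $\mathbb EA_{nn}=\operatorname{tr}\Lambda$. By (C3) and permutation invariance, $\mathbb E\|\mathcal R'\|_F^2\le LN^{3/4}$.

The matrix $(\operatorname{tr}\Lambda)I_{n-1}\oplus A'$ has spectrum in $\mathcal I$ and is within $c\sqrt n$ of $A$ in Frobenius norm. The map $C$ is $L$-Lipschitz on the convex set of matrices with spectrum in $\mathcal I$. Hence $\mathcal R=(z_*-A)C(A)-I$ also satisfies $\mathbb E\|\mathcal R\|_F^2\le LN^{3/4}$.

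Finally,

$$C(A)-G=(z-z_*)\,GC(A)+G\mathcal R .$$

Take normalized traces. Since $\operatorname{tr}C(A)=1$ and $G\succeq I/2$, we get $|z-z_*|\le2|1-\operatorname{tr}G|+LN^{-1/2}\|\mathcal R\|_F$. Substituting this bound into the last display proves the lemma. ∎

## Appendix D: Exponential moments of the stabilities

We prove Lemma 5 by the covariance method of normal approximation [19]. An index $e=(j,\mu')$ labels a pattern bit $\xi_e$. We write $\mathsf d_e$ for the discrete derivative in that bit and $\mathbb E_e$ for the average over it. Let $\mathcal Q=[-N^{-1/2},N^{-1/2}]^{N\times P}$.

### 1. Concentration

Suppose that $\psi:\mathcal Q\to\mathbb R$ has first and third derivatives bounded by $L$. We claim that

$$\mathbb P\big(|\psi(X)-\mathbb E\psi|>N^{-1/4}\big)\le e^{-N^{1/10}}.\tag{D1}$$

Reveal the bits in order. The martingale increments are $m_e=\xi_e\,\mathbb E[\mathsf d_e\psi\mid\mathcal F_{e-1}]$. The trapezoid rule gives $\mathsf d_e\psi=N^{-1/2}\mathbb E_e\partial_e\psi+O(LN^{-3/2})$, so

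$$m_e^2\le2N^{-1}\,\mathbb E[(\partial_e\psi)^2\mid\mathcal F_{e-1}]+LN^{-3}.$$

We use two martingale inequalities [20], valid for $p\ge2$, $q\ge1$ and $Y_e\ge0$:

$$\Big\|\sum m_e\Big\|_p\le cp\Big\|\sum m_e^2\Big\|_{p/2}^{1/2},\qquad\Big\|\sum\mathbb E[Y_e\mid\mathcal F_{e-1}]\Big\|_q\le cq\Big\|\sum Y_e\Big\|_q .$$

They give $\|\psi-\mathbb E\psi\|_p\le Lp^{3/2}N^{-1/2}$. Markov's inequality with $p=N^{1/10}$ proves (D1).

### 2. Exact correlations

Let $\phi(X)=\tilde J_k\tilde X$, which is tame. It is equivariant under permutations and sign flips of the rows and of the columns of $X$. Put

$$\Delta_a^0=\sqrt N\,\xi_a\phi_a,\qquad s=\mathbb E\Delta_a^0,\qquad\sigma^2=\operatorname{Var}\Delta_a^0,\qquad R_a=\xi_a(\Delta_a^0-s).$$

Averaging over $a$ gives $s=P^{-1}\mathbb E\operatorname{Tr}(X^{\mathsf T}\tilde J_k\tilde X)$ and $s^2+\sigma^2=P^{-1}\mathbb E\operatorname{Tr}(\tilde X^{\mathsf T}\tilde J_k^2\tilde X)$. By (R) and Lemma 4,

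$$s=h_s+O(LN^{-1/8}),\qquad\sigma^2=\int(f_k-h_s)^2d\nu+O(LN^{-1/8}).\tag{D2}$$

Two distinct bits differ in their row or in their column. Flipping that row or column shows that $\mathbb ER_aR_b=0$ for $a\ne b$, and that $\mathbb E\xi_eR_a=0$ for $e\ne a$. The last identity also holds for $e=a$, by the definition of $s$.

Let $U=\beta_1R_a+\beta_2R_b$, and let $\mathcal E$ be the set of at most $2N$ bits in the columns of $a$ and $b$. Then

$$\mathbb EU^2=\sigma^2(\beta_1^2+\beta_2^2),\qquad\mathbb E\,\mathsf d_eU=0,\qquad\mathbb E[U\mid\text{bits outside }\mathcal E]=0 .$$

The last identity holds because $R_a$ is odd in its own column.

Since $R_a=\sqrt N(\phi_a-sX_a)$, we have $U=\sqrt N\psi(X)$ with $\psi$ tame. Let $E_e$ be the matrix unit at $e$. On binary patterns, $\mathsf d_eU$ equals

$$V_e(X)=\int_0^1\partial_e\psi(X-2uX_eE_e)\,du .$$

For $X\in\mathcal Q$, $0\le m\le3$ and unit directions $Y_1,\dots,Y_m$,

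$$\nabla^mV_e[Y_1,\dots,Y_m]=\partial_e\nabla^m\psi(X)[Y_1,\dots,Y_m]+O\Big(LN^{-1/2}+L\sum_j|(Y_j)_e|\Big).$$

Square and sum over $e\in\mathcal E$, using $|\mathcal E|\le2N$. This shows that the vector $V=(V_e)_{e\in\mathcal E}$ and its first three derivatives are bounded by $L$ on $\mathcal Q$.

Let $T$ be the operator that draws $u$ uniformly from $[0,1]$, resamples each bit of $\mathcal E$ with probability $1-u$, and averages. It multiplies a Walsh monomial of degree $j$ in these bits by $1/(j+1)$. Conditionally on the other bits, we therefore have

$$\operatorname{Cov}(F,U)=\mathbb E\sum_{e\in\mathcal E}\mathsf d_eF\;TV_e\qquad\text{for every }F.\tag{D3}$$

The vector $TV$ is an average of compositions of $V$ with affine contractions of $\mathcal Q$. So $\Gamma=V\cdot TV$ has its first three derivatives bounded by $L$, and $\mathbb E\Gamma=\mathbb EU^2$ by (D3). By (D1), outside an event of probability $3Ne^{-N^{1/10}}$,

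$$\max_{e\in\mathcal E}|V_e|\le N^{-1/4},\qquad|\Gamma-\mathbb EU^2|\le N^{-1/4}.\tag{D4}$$

Let $\mathcal M(t)=\mathbb Ee^{tU}$, which is at least $1$. We have the identity $\mathsf d_ee^{tU}=\tanh(tV_e)\,\mathbb E_ee^{tU}$, and neither $V_e$ nor $TV_e$ depends on $\xi_e$. Thus (D3) gives

$$\mathcal M'(t)=\mathbb E\Big[e^{tU}\sum_{e\in\mathcal E}\tanh(tV_e)\,TV_e\Big].$$

The sum is always at most $L|t|$ in modulus, so $\mathcal M(t)\le e^{Lt^2}$. On the event (D4), it equals $t\,\mathbb EU^2+O(LN^{-1/4})$ for $|t|\le1$. By the Cauchy–Schwarz inequality, the complementary event contributes at most $e^{L}e^{-N^{1/10}/3}$. Integrating $\mathcal M'/\mathcal M$ over $[0,1]$ gives $\mathbb Ee^U=(1+o(1))e^{\mathbb EU^2/2}$.

The same bounds show that $\mathbb E[\xi_ae^U]=\mathbb E[e^U\tanh V_a]$ is $o(\mathbb Ee^U)$. This also holds for $\mathbb E[\xi_be^U]$ and for $\mathbb E[\xi_a\xi_be^U]=\mathbb E[\xi_be^U\tanh V_a]$.

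Row and column flips leave $(\Delta_a^0,\Delta_b^0)$ unchanged and act transitively on the values of $(\xi_a,\xi_b)$. These two pairs are therefore independent, and conditioning on $\xi_a=\xi_b=1$ gives

$$\mathbb E\,e^{\beta_1(\Delta_a^0-s)+\beta_2(\Delta_b^0-s)}=\mathbb E[(1+\xi_a)(1+\xi_b)e^U]=(1+o(1))\,e^{\sigma^2(\beta_1^2+\beta_2^2)/2}.\tag{D5}$$

With (D2), this proves the lemma for $D=\infty$.

### 3. Sampled correlations

For $a=(i,\mu)$, let $Z_a(S)=S_i(\tilde X^{\mathsf T}S)_\mu$. With averages taken in $\langle\cdot\rangle_{A_k}$,

$$\Delta_a=\Delta_a^0-\epsilon_k\,\xi_a\frac{\sqrt N}M\sum_{m=1}^M\big(Z_a(S^m)-\langle Z_a\rangle\big).$$

By (B1), $Z_a$ is subgaussian with constant $L$, because $|Z_a|$ is the modulus of a linear form. Let $v_{ab}$ be the Gibbs covariance of $Z_a$ and $Z_b$. Since $\sqrt N/M\le LM^{-1/2}$, a Taylor expansion gives

$$\log\mathbb E\big[e^{\beta_1(\Delta_a-\Delta_a^0)+\beta_2(\Delta_b-\Delta_b^0)}\,\big|\,X\big]=\frac{\epsilon_k^2}{2D}\big(\beta_1^2v_{aa}+\beta_2^2v_{bb}+2\beta_1\beta_2\xi_a\xi_bv_{ab}\big)+O(LM^{-1/2}).$$

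Each $v_{ab}$ is a cumulant of two quadratic forms, whose matrices are tame and have Frobenius norm $O(1)$. By Appendix B, it is tame and bounded by $L$. Sign flips give $\mathbb Ev_{ab}=0$ for $a\ne b$. Averaging over $a$ and using Lemma 4 gives

$$\mathbb Ev_{aa}=P^{-1}\mathbb E\operatorname{Tr}(\tilde X^{\mathsf T}C(A_k)\tilde X)+O(L/N)=\int\frac{d\nu}{z_k-\gamma_kf_{k-1}}+O(LN^{-1/8}).$$

By (D1), the three covariances are within $N^{-1/4}$ of their means outside an event of probability $3e^{-N^{1/10}}$. That event is negligible by the Cauchy–Schwarz inequality, as above. Combining this with (D2) and (D5) proves Lemma 5. ∎

## Appendix E: Basins of attraction

We complete the proof of Theorem 2(i) by a contraction argument in the style of Komlós and Paturi [21]. Recall that $\alpha\to0$, $\gamma\ge\theta/2$, $\eta\sqrt\ell\to\infty$ and $b(\gamma)\le1/10$. W.h.p., we also have $\gamma\|X\|^2\le1-\eta/3$ and $\min_a\Delta_a\ge\Delta_*:=\theta^2/40$.

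For a set $H$ of neurons, let $X_H$ consist of the corresponding rows of $X$. Write $C=C(\gamma J)$. By (B1), the standard subgaussian matrix bounds [22, Theorem 5.39 and Remark 5.40] apply. With a union bound over $H$, they give w.h.p.

$$\max_{|H|\le2r_0N}\|X_H\|^2\le c\Big(\alpha+r_0\log\frac e{r_0}\Big),\qquad\epsilon\|\hat C-C\|\le\frac{c\,\eta}\gamma\big(D^{-1/2}+D^{-1}\big).$$

The second bound is $o(1)$, because $1/D\le1/(\ell\eta^3)$.

Next we use the Hubbard–Stratonovich transformation. Let $g\in\mathbb R^P$ have density proportional to $e^{-|g|^2/2}\prod_i\cosh(\sqrt\gamma(Xg)_i)$, and let $m_i=\tanh(\sqrt\gamma(Xg)_i)$. Then $C-I$ is the off-diagonal part of $\operatorname{Cov}(m)$.

This density is $(\eta/3)$-strongly log-concave, so the Brascamp–Lieb inequality gives $\|\operatorname{Cov}(m)_{HH}\|\le3\gamma\|X_H\|^2/\eta$. Removing the diagonal of a positive semidefinite matrix does not increase its norm. Hence

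$$\|J'_{HH}\|\le4\|X_H\|^2+o(1)\le\Delta_*/4$$

for all $|H|\le2r_0N$, once $r_0$ is small enough in terms of $\theta$.

Suppose that a state differs from $\xi^\mu$ on a nonempty set $F$ with $|F|\le r_0N$. Let $\xi_F^\mu$ equal $\xi^\mu$ on $F$ and zero elsewhere. Site $i$ can be wrong after one update only if $|(J'\xi^\mu_F)_i|\ge\Delta_*/2$. For any set $F'$ of such sites with $|F'|\le|F|$, the bound with $H=F\cup F'$ gives

$$|F'|\,(\Delta_*/2)^2\le(\Delta_*/4)^2\,|F| .$$

So there are at most $|F|/4$ such sites. The number of errors shrinks by a factor of four at every step. ∎
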